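# Cubic 2-Cooperative Systems with Infinitely Many Attracting Closed Orbits in Every Dimension $n\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly 2-cooperative systems have the Poincaré–Bendixson property, and each of their closed orbits projects one-to-one into a plane. How much more of the planar theory do they inherit? We show that they do not inherit the finiteness of limit cycles. For every $n\ge4$, and every 2-cooperative sign pattern containing a feedback loop through all $n$ variables, we construct a cubic vector field with this pattern on all of $\mathbb R^n$ that has infinitely many attracting closed orbits. All its solutions enter a compact box. The closed orbits accumulate on a homoclinic loop of a hyperbolic saddle, which is impossible for an analytic planar system. Given $\alpha\in(0,1]$, the example can be chosen so that no $C^{1,\alpha}$ surface contains the closure of these orbits.

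## 1 Introduction

Negative feedback loops are a standard source of oscillations in gene regulation, chemical kinetics and control. Mallet-Paret and Smith (1990) proved a Poincaré–Bendixson theorem for monotone loops of any length, and Mallet-Paret and Sell (1996) extended it to two-sided couplings and delays. Weiss and Margaliot (2021) placed such loops in a theory of *$k$-cooperative systems*, whose variational equations preserve the set of vectors with at most $k-1$ sign variations. Building on Sanchez (2009), they showed that in a strongly 2-cooperative system a compact omega-limit set without equilibria is a closed orbit. They also showed that $x\mapsto(x_1,x_n)$ is one-to-one on each closed orbit. These results are often summarized by saying that 2-cooperative systems behave like planar ones (Katz et al., 2024; Sontag, 2026).

For polynomial planar systems, the Poincaré–Bendixson theorem has an important companion: limit cycles cannot accumulate on a polycycle of hyperbolic saddles (Ilyashenko, 1984). Finiteness of limit cycles without hyperbolicity is the subject of Ilyashenko (1991) and Écalle (1992), and a recent preprint gives a bound depending only on the degree (OpenAI, 2026). Finiteness is also known for several analytic classes with the Poincaré–Bendixson property in higher dimensions, under hypotheses that keep closed orbits away from polycycles (Smith, 1987; Zhu and Smith, 1994; Xiao and Li, 2000).

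One may therefore hope to strengthen the theorem of Weiss and Margaliot, so that a polynomial strongly 2-cooperative system on a compact state space has only finitely many stable oscillations. We show that this is false in every dimension $n\ge4$, already in degree three. It fails for every irreducible 2-cooperative sign pattern that allows a closed orbit at all, including the one-way loop
$$
\dot x_1=f_1(x_n,x_1),\qquad \dot x_i=f_i(x_{i-1},x_i),\quad i=2,\dots,n .
$$

Here is the idea, with details postponed. Suppose that a saddle with a homoclinic loop has eigenvalues $1,-1,\lambda,\bar\lambda$, where $\lambda$ is nonreal and $-2<\operatorname{Re}\lambda<-1$. Closed orbits of period $T$ near the loop arise from the zeros of a function
$$
\xi(T)\approx(c_{-1}-c_u)e^{-T}+2\operatorname{Re}(c_\lambda e^{\lambda T}).
$$
The first term is the planar one. If it vanishes and $c_\lambda\ne0$, then $\xi$ has infinitely many zeros.

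The closest earlier work is by Bobieński and Żołądek (2007). They perturbed a Hamiltonian plane in $\mathbb R^4$ and obtained a polynomial system with infinitely many limit cycles accumulating on a separatrix loop. That strategy is theirs, and oscillation caused by nonreal eigenvalues goes back to Shilnikov (1965). We compute $\xi$ by the method of Lin (1990). Our embedding of a planar system in a feedback loop is a discrete analogue of one used by Sandstede and Fiedler (1992).

The new difficulty is the sign pattern. In a one-way loop, a generic invariant plane and the dynamics on it determine the whole vector field. The transverse dynamics therefore cannot be chosen to make $c_\lambda$ computable. We write $c_\lambda$ as a product instead. One factor is nonzero because of the invariant sign-variation cone itself, and the other by analytic continuation to a resonance.

Section 2 collects the tools, and Section 3 states the main result. Section 4 gives a criterion for infinitely many attracting closed orbits. Section 5 introduces a cubic family, and Section 6 finds a member that meets the criterion. Section 7 concludes.

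Throughout, $J(x)$ is the Jacobian of $f$, and $e^i$ is the $i$th canonical vector. We write $\langle a,b\rangle:=a^\top b$, without conjugation for complex vectors. Indices of state variables are taken modulo $n$.

## 2 Preliminaries

### 2.1 Sign variations and 2-cooperative systems

For $z\in\mathbb R^n$, let $s^-(z)$ be the number of sign changes after deleting the zero entries. Let $s^+(z)$ be the largest number obtainable by assigning signs to the zero entries. The set $P^2_-:=\{z:s^-(z)\le1\}$ is closed, and its subset $P^2_+:=\{z:s^+(z)\le1\}$ is open.

Let $M^n_2$ be the set of matrices $B$ with $b_{ij}\ge0$ for $|i-j|=1$, with $b_{1n},b_{n1}\le0$, and with all other off-diagonal entries zero. This set is closed under transposition.

**Theorem 1** (Weiss and Margaliot, 2021). *Let $B(t)\in M^n_2$ be continuous in $t$. Then $P^2_-$ is forward invariant for $\dot z=B(t)z$. If every $B(t)$ is irreducible, then the transition matrix over any interval of positive length has all its $2\times2$ minors positive.*

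**Theorem 2** (Fusco and Oliva, 1991; see also Alseidi et al., 2019). *Let $M$ be nonsingular, with all $2\times2$ minors positive. Order its eigenvalues as $|\nu_1|\ge\dots\ge|\nu_n|$. Then $\nu_1\nu_2>0$ and $|\nu_2|>|\nu_3|$. The real invariant subspace belonging to $\nu_3,\dots,\nu_n$ meets $P^2_-$ only at zero.*

**Definition 1.** A *pattern* is a set $\mathcal E$ of positions $(i,j)$ with $|i-j|\in\{1,n-1\}$. A vector field *has pattern $\mathcal E$* if, for every $x\in\mathbb R^n$, we have $J(x)\in M^n_2$ and the nonzero off-diagonal entries of $J(x)$ are exactly those in $\mathcal E$. A pattern is *cyclic* if it contains all $n$ positions $(i,i-1)$, or all $n$ positions $(i,i+1)$.

A system with an irreducible pattern, in particular a cyclic one, is strongly 2-cooperative.

### 2.2 Homoclinic loops

Let $f$ be polynomial, with $f(0)=0$, and put $A:=J(0)$. Assume that $A$ has exactly one unstable eigenvalue, counting multiplicity, and that all its eigenvalues satisfy
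$$
\beta<|\operatorname{Re}\lambda|<\rho,\qquad\text{where }\beta<1<\rho<2\beta. \tag{1}
$$
Let $X$ be the Banach space of continuous $w:\mathbb R\to\mathbb R^n$ with $\sup_t e^{\beta|t|}|w(t)|<\infty$. Let $X^1:=\{w\in X:\dot w\in X\}$.

Let $q$ be a solution homoclinic to $0$. Its variational and adjoint equations are
$$
\dot w=J(q(t))w,\qquad \dot\psi=-J(q(t))^\top\psi. \tag{2}
$$
We use the following standard consequences of exponential dichotomies (Palmer, 1984; Homburg and Sandstede, 2010).

- We have $q\in X^1$. The variational solutions bounded for $t\le0$ are the multiples of $\dot q$.
- The bounded adjoint solutions are the multiples of one nonzero $\psi\in X^1$.
- The operator $w\mapsto\dot w-J(q)w$ maps $X^1$ onto $\{g\in X:\int\langle\psi,g\rangle=0\}$. The operator $w\mapsto\dot w+J(q)^\top w$ maps $X^1$ onto $\{g\in X:\int\langle\dot q,g\rangle=0\}$.

Define
$$
q_\pm:=\lim_{t\to\pm\infty}e^{-At}q(t),\qquad \psi_\pm:=\lim_{t\to\pm\infty}e^{A^\top t}\psi(t). \tag{3}
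$$
The limits exist because $\|e^{At}\|=O(e^{\rho|t|})$, while $\dot q-Aq$ and $\dot\psi+A^\top\psi$ are $O(e^{-2\beta|t|})$. Variation of constants gives
$$
q(t)-e^{At}q_\pm=\int_{\pm\infty}^te^{A(t-s)}(\dot q-Aq)(s)\,ds=O(e^{-2\beta|t|}),\qquad t\to\pm\infty, \tag{4}
$$
and similarly for $\psi$.

Put $c_u:=\langle\psi_+,q_-\rangle$. For a simple stable eigenvalue $\lambda$, with right and left eigenvectors $r_\lambda$ and $l_\lambda$, put
$$
c_\lambda:=\frac{\langle\psi_-,r_\lambda\rangle\langle l_\lambda,q_+\rangle}{\langle l_\lambda,r_\lambda\rangle}. \tag{5}
$$

Call the saddle *neutral* if $1$ and $-1$ are simple eigenvalues and all others have real parts in $(-2,-1)$. Then (1) holds for suitable $\beta,\rho$, and (4) and its analogue give $q,\psi=O(e^{-|t|})$. Using these formulas again yields
$$
q(t)=e^{At}q_\pm+O(e^{-2|t|}),\qquad \psi(t)=e^{-A^\top t}\psi_\pm+O(e^{-2|t|}),\qquad t\to\pm\infty. \tag{6}
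$$
Decay forces $Aq_-=q_-$ and $A^\top\psi_+=\psi_+$.

Let $\Phi$ be the transition matrix of the variational equation. For fixed $t$, Gronwall's inequality gives $\Phi(T,t)=O(e^T)$. Since $\psi(t)=\Phi(T,t)^\top\psi(T)$, we obtain
$$
\psi(t)=\lim_{T\to\infty}e^{-T}\Phi(T,t)^\top\psi_+. \tag{7}
$$
In particular, $\psi_+\ne0$.

## 3 Main result

We call a closed orbit *attracting* if its $n-1$ nontrivial Floquet multipliers lie in the open unit disk. Such an orbit is isolated and orbitally exponentially stable.

**Theorem 3.** *Fix $n\ge4$, a cyclic pattern $\mathcal E$, and $\alpha\in(0,1]$. There is a polynomial vector field of degree three with pattern $\mathcal E$ and the following properties.*

*(a) Every solution enters a fixed compact, forward invariant box.*

*(b) The origin is a hyperbolic equilibrium with a homoclinic orbit $\Gamma$. A sequence of distinct hyperbolic closed orbits, alternately attracting and unstable, converges to $\Gamma\cup\{0\}$ in the Hausdorff metric.*

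*(c) No embedded two-dimensional manifold of class $C^{1,\alpha}$ contains the closure of the union of the attracting closed orbits.*

Part (c) shows what a reduction to the plane loses. It need not be $C^{1,\alpha}$, let alone analytic. The assumption that the pattern is cyclic cannot be weakened within the irreducible patterns.

**Corollary 1.** *Let $n\ge4$, and let $\mathcal E$ be an irreducible pattern. Either no polynomial system with pattern $\mathcal E$ has a closed orbit, or some cubic system with pattern $\mathcal E$ has infinitely many attracting closed orbits in a compact set.*

*Proof.* By Thm. 3, we may assume that $\mathcal E$ is not cyclic. Then its interaction graph lacks an edge $i\to i+1$ and an edge $j+1\to j$. If $i\ne j$, no edge leaves the proper arc $\{j+1,\dots,i\}$, contradicting irreducibility. Thus the graph is a two-way path. After relabeling and changing signs of variables, the Jacobian is tridiagonal with positive super- and subdiagonals. Every bounded solution of such a smooth system converges to an equilibrium (Smillie, 1984). $\square$

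The proof of Thm. 3 occupies the next three sections.

## 4 Closed orbits near an oscillating loop

The next result is a version of Lin's bifurcation equation. We prove it in the Appendix because the size of the remainder matters here.

**Lemma 1.** *Let $q$ be homoclinic to a neutral saddle, and put $z:=\psi(0)/|\psi(0)|^2$. For every large $T$, the problem*
$$
\dot x=f(x)\ \text{ on }[0,T],\qquad x(T)-x(0)=\xi z,\qquad\langle\dot q(0),x(0)-q(0)\rangle=0 \tag{8}
$$
*has a solution $(x,\xi)$, analytic in $T$, with $x(t)=q(t)+q(t-T)+O(e^{-T})$ uniformly on $[0,T]$. The linearization of (8) in $(x,\xi)$ at this solution is invertible. Moreover,*
$$
\xi(T)=\langle\psi_-,e^{AT}q_+\rangle-c_ue^{-T}+O(Te^{-2T}), \tag{9}
$$
*and the derivative of the remainder is also $O(Te^{-2T})$.*

**Definition 2.** A loop homoclinic to a neutral saddle is *oscillating* if:

1. all eigenvalues of $A$ are simple;
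2. among the eigenvalues other than $\pm1$, the largest real part is attained only by a nonreal pair $\lambda,\bar\lambda$;
3. $c_{-1}=c_u\ne0$ and $c_\lambda\ne0$.

**Proposition 1.** *Suppose that $f$ has an irreducible pattern and an oscillating loop $q$ with $\dot q(0)\in P^2_+$. Then conclusion (b) of Thm. 3 holds.*

*Proof.* By (9),
$$
\xi(T)=2\operatorname{Re}(c_\lambda e^{\lambda T})+o(e^{T\operatorname{Re}\lambda}),
$$
and this expansion may be differentiated. Hence the large zeros of $\xi$ form a sequence $T_k\to\infty$ of simple zeros, and the signs of $\xi'(T_k)$ alternate.

Each zero gives a closed orbit $\gamma_k$, and these orbits converge to the closure of the loop. The solution is near $q(0)$ only for $t$ near $0$ or $T_k$, and there it crosses the hyperplane in (8) transversally. Thus $T_k$ is its minimal period, and the orbits are distinct.

To determine stability, let $M(T)$ be the transition matrix of the variational equation along the solution of (8), from time $0$ to time $T$. By Lemma 1,
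$$
K(T):=\begin{bmatrix}M(T)-I&-z\\ \dot q(0)^\top&0\end{bmatrix}
$$
is nonsingular for all large $T$. Its determinant therefore has a constant sign. Differentiating (8) in $T$ and using Cramer's rule gives
$$
\xi'(T)\det K(T)=\det\begin{bmatrix}M(T)-I&-f(x(T))\\ \dot q(0)^\top&0\end{bmatrix}.
$$
At $T=T_k$, the vector $v:=f(x(0))$ satisfies $Mv=v$ and is close to $\dot q(0)$. In a basis consisting of $v$ and a basis of $\dot q(0)^\perp$, the last identity becomes
$$
\xi'(T_k)\det K(T_k)=\langle\dot q(0),v\rangle\prod(\nu-1), \tag{10}
$$
where the product is over the $n-1$ nontrivial multipliers.

For large $k$ we have $v\in P^2_-$. By Thms. 1 and 2, the multiplier $1$ belongs to the leading pair. Its partner $\nu_*$ is real and positive, and the remaining multipliers have modulus less than one. Their contribution to (10) has the fixed sign $(-1)^{n-2}$. Thus $\nu_*-1$ is nonzero, and its sign alternates with $k$. $\square$

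## 5 A cubic family of 2-cooperative systems

Reversing the order of the variables if needed, assume that $\mathcal E$ contains all positions $(i,i-1)$. Let $R\in M^n_2$ have entries of modulus one at the other positions of $\mathcal E$, and zeros elsewhere.

Fix $d>1$, and consider small parameters $\theta=(\mu_1,\mu_2,\mu_3,\delta,\varepsilon,\eta)$. Put
$$
\tau_i:=\tanh\big((i-1)\operatorname{arccoth}d\big)\quad(1\le i<n),\qquad\tau_n:=1-\delta,\qquad h_i:=\tau_i-\tau_{i-1}.
$$
Then $\tau_1=0$, $\tau_2=1/d$, $h_1=-\tau_n<0$, and $h_i>0$ for $i\ge2$. Define
$$
U_i:=\frac{\tau_ix_{i-1}-\tau_{i-1}x_i}{h_i},\qquad V_i:=\frac{x_{i-1}-x_i}{h_i},
$$
$$
G(u,v):=u-u^3+(\mu_1+\mu_2u+\mu_3u^2)v-\varepsilon v^3.
$$
Our system is
$$
\begin{aligned}
\dot x_1&=V_1-\varepsilon x_1^3+\eta(Rx)_1,\\
\dot x_i&=V_i-\tau_iG(U_i,V_i)+\eta(Rx)_i,\qquad i=2,\dots,n.
\end{aligned} \tag{11}
$$

Let $L:\mathbb R^2\to\mathbb R^n$ be given by $L(u,v)_i:=u-\tau_iv$, and let $W$ be its range. At $x=L(u,v)$ we have $(U_i,V_i)=(u,v)$ for every $i$. So for $\varepsilon=\eta=0$ the plane $W$ is invariant, with dynamics
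$$
\dot u=v,\qquad\dot v=G(u,v). \tag{12}
$$

### 5.1 Sign pattern and boundedness

**Lemma 2.** *Fix $C>0$. Suppose that $\varepsilon>0$ is sufficiently small, $\delta=\sqrt\varepsilon$, $0<\eta\le\varepsilon$, and $|\mu|\le C\varepsilon$. Then (11) has pattern $\mathcal E$ and satisfies conclusion (a) of Thm. 3.*

*Proof.* We have $\partial f_1/\partial x_n=-1/\tau_n<0$. For $i\ge2$, write $(u,v,\tau):=(U_i,V_i,\tau_i)$. Then
$$
h_i\frac{\partial f_i}{\partial x_{i-1}}
=1-\tau^2+3\tau^2u^2+3\tau\varepsilon v^2-\tau(\mu_1+\mu_2u+\mu_3u^2)-\tau^2(\mu_2+2\mu_3u)v. \tag{13}
$$
Here $1/d\le\tau\le1-\delta$. By Young's inequality, the terms containing $\mu$ have total modulus at most $\tau\varepsilon v^2+C_1\varepsilon(1+u^2)$, where $C_1$ depends only on $C$ and $d$. Hence (13) is at least
$$
\sqrt\varepsilon-C_1\varepsilon+(3d^{-2}-C_1\varepsilon)u^2>0.
$$
The other off-diagonal entries of $J$ are those of $\eta R$. This proves the claim about the pattern.

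Let $g$ be the homogeneous cubic part of $f$. Then $g_1=-\varepsilon x_1^3$. For $i\ge2$, the entry $g_i$ depends only on $(x_{i-1},x_i)$, and
$$
g_i(0,1)=-\tau_ih_i^{-3}\big(\tau_{i-1}^3-\mu_3\tau_{i-1}^2+\varepsilon\big)<0.
$$
Starting from $s_n=1$, choose $s_{n-1},\dots,s_1>0$ so that $g_i(y,s_i)<0$ whenever $|y|\le s_{i-1}$. Since $g$ is odd, it points strictly inward on every face of the box $\{|x_i|\le s_i\text{ for all }i\}$. By homogeneity, $f$ points strictly inward on all sufficiently large dilates of this box. Thus $\max_i|x_i|/s_i$ decreases, at a rate bounded away from zero, whenever it is large. $\square$

### 5.2 The saddle and the unperturbed loop

For $\mu_1=\eta=0$, the only entries of $A=J(0)$ that can be nonzero are
$$
a_i:=A_{ii}=-\frac{1-\tau_i\tau_{i-1}}{h_i},\qquad b_i:=A_{i,i-1}=\frac{1-\tau_i^2}{h_i}.
$$
The subtraction formula for $\tanh$ gives $a_2=\dots=a_{n-1}=-d$. The characteristic equation is therefore
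$$
(\lambda-a_1)(\lambda-a_n)(\lambda+d)^{n-2}=b_1\cdots b_n. \tag{14}
$$
Two of its roots are $\pm1$, with eigenvectors $L(1,\pm1)$ spanning $W$.

Let $A_0$ be the matrix at $\theta=0$. There $a_1=1$, $a_n=-1$ and $b_n=0$, so all the other eigenvalues equal $-d$. Direct substitution shows that the right and left eigenspaces for $-d$ are one-dimensional. They are spanned, respectively, by
$$
e^{n-1}\qquad\text{and}\qquad\ell:=e^1-\frac d{d-1}e^2+\frac1{d-1}e^n. \tag{15}
$$
Left eigenvectors for $1$ and $-1$ are $2e^1-e^n$ and $e^n$.

**Example 1.** For $n=4$,
$$
A_0=\begin{bmatrix}1&0&0&-1\\ \frac{d^2-1}{d}&-d&0&0\\ 0&\frac{d(d^2-1)}{d^2+1}&-d&0\\ 0&0&0&-1\end{bmatrix}.
$$
A small $\delta>0$ makes the $(4,3)$ entry positive. This closes the negative feedback loop at the saddle and splits the double eigenvalue $-d$ into a nonreal pair.

At $\theta=0$, Eq. (12) is Duffing's equation. It gives the homoclinic solution
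$$
q^0=L(u_0,\dot u_0),\qquad u_0(t):=\sqrt2\operatorname{sech}t,
$$
with $\dot q^0(0)=\sqrt2(0,\tau_2,\dots,\tau_n)^\top\in P^2_+$. By (13), $J(q^0(t))\in M^n_2$, and its $(i,i-1)$ entries are positive for all $i\ge2$ and all $t$.

## 6 Creating an oscillating loop

Except in Lemma 6, we now assume $1<d<2$. Fix $\beta,\rho$ with $d<\rho<2\beta<2$, so that (1) holds for all small $\theta$. Let $\lambda_u$ and $\lambda_s$ be the eigenvalues near $1$ and $-1$, and write $c_s:=c_{\lambda_s}$.

### 6.1 Canceling the planar terms

**Lemma 3.** *Let $\theta$ be small, with $\mu_1=\varepsilon=\eta=0$. Let $p=(u,v)$ be a solution of (12) homoclinic to $0$, and put $q=Lp$ and $D:=\mu_2u+\mu_3u^2$. Then, for some $\kappa\ne0$,*
$$
\langle\psi(t),Lw\rangle=\kappa\,e^{-\int_0^tD}\det[\dot p(t),w]\qquad\text{for all }w\in\mathbb R^2. \tag{16}
$$
*Moreover, $c_u\ne0$ and $c_s/c_u=\exp\int_{-\infty}^\infty D\,dt$.*

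*Proof.* The function $L^\top\psi$ is a bounded solution of the planar adjoint equation, and $D$ is the divergence of (12) along $p$. Liouville's formula gives (16) for some $\kappa$. If $\kappa=0$, then $\psi_+$ annihilates $W$. This is impossible, since $\psi_+$ is a left eigenvector of the simple eigenvalue $1$, whose right eigenvector lies in $W$.

We have $p(t)\sim e^{\mp t}p_\pm$ as $t\to\pm\infty$, where $p_\pm$ are linearly independent eigenvectors of the planar saddle. Substituting (16) in (3) gives
$$
c_u=\kappa\,e^{-\int_0^\infty D}\det[p_-,p_+],\qquad c_s=\kappa\,e^{\int_{-\infty}^0D}\det[p_-,p_+].\qquad\square
$$

**Lemma 4.** *There is a smooth function $\mu(\delta,\varepsilon,\eta)$, defined near zero, for which (11) has a homoclinic solution $q$ near $q^0$ with*
$$
\lambda_s=-\lambda_u,\qquad c_s=c_u\ne0.
$$
*The functions $q,\psi\in X^1$ and the vectors $q_\pm,\psi_\pm$ depend smoothly on $(\delta,\varepsilon,\eta)$. Furthermore, $|\mu|\le C(|\varepsilon|+|\eta|)$. If $\eta=0$ then $\mu_1=0$, and if $\varepsilon=\eta=0$ then $q=L(u_0,\dot u_0)$.*

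*Proof.* Let $\psi^0$ be the adjoint solution for $q^0$. Choose smooth compactly supported functions $\chi,\tilde\chi$ with
$$
\int\langle\psi^0,\chi\rangle=\int\langle\dot q^0,\tilde\chi\rangle=1.
$$
By (16), we may take the values of $\chi$ in the plane $W$ for $\delta=0$. By Section 2.2 and the implicit function theorem, the problems
$$
\begin{aligned}
\dot q&=f(q)-m\chi,& q_1(0)&=q_n(0),\\
\dot\psi&=-J(q)^\top\psi-\tilde m\tilde\chi,&\langle\psi^0(0),\psi(0)-\psi^0(0)\rangle&=0
\end{aligned}
$$
have unique solutions $(q,m)$ and $(\psi,\tilde m)$ in $X^1\times\mathbb R$ near $(q^0,0)$ and $(\psi^0,0)$. These are smooth in $\theta$. The first normalization is nondegenerate because $\dot q^0_1(0)\ne\dot q^0_n(0)$. If $m=0$, then $q$ is homoclinic, and integrating $\frac d{dt}\langle\psi,\dot q\rangle$ shows that $\tilde m=0$.

The limits (3) exist for all small $\theta$, even if $m\ne0$. For instance,
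$$
q_+=q(0)+\int_0^\infty e^{-At}\big(f(q)-Aq-m\chi\big)\,dt.
$$
Since $\rho<2\beta$, these integrals can be differentiated in $\theta$ any number of times. Thus
$$
E(\theta):=\big(\lambda_u+\lambda_s,\ m,\ \log(c_s/c_u)\big)
$$
is smooth near zero. For $\eta=0$, its first entry equals $\mu_1$. For $\mu=0$ and $\varepsilon=\eta=0$, uniqueness gives $q=L(u_0,\dot u_0)$, and Lemma 3 gives $E=0$ for every small $\delta$. All the claims will follow from the implicit function theorem once we show that $\partial E/\partial\mu$ is nonsingular at zero.

For this it suffices to take $\mu_1=\delta=\varepsilon=\eta=0$ and consider the last two entries of $E$. The problem for $(q,m)$ can then be solved inside $W$ by the same argument, so by uniqueness $q$ lies in $W$. Differentiating that problem, pairing with $\psi^0$, and using (16) gives
$$
\frac{\partial m}{\partial\mu_2}=\kappa\int u_0\dot u_0^2\,dt=\frac{\sqrt2\pi}4\kappa,\qquad
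\frac{\partial m}{\partial\mu_3}=\kappa\int u_0^2\dot u_0^2\,dt=\frac{16}{15}\kappa.
$$
Hence $m=0$ is a smooth curve in the $(\mu_2,\mu_3)$-plane, with tangent $(16/15,-\sqrt2\pi/4)$ at zero. On this curve, $\log(c_s/c_u)=\int(\mu_2u+\mu_3u^2)\,dt$ by Lemma 3. Since $\int u_0=\sqrt2\pi$ and $\int u_0^2=4$, its derivative along the tangent is
$$
\frac{16}{15}\sqrt2\pi-\sqrt2\pi\ne0.\qquad\square
$$

### 6.2 The oscillating term does not vanish

We treat the two factors in the numerator of (5) separately. The first is controlled by 2-positivity.

**Lemma 5.** *At $\theta=0$, we have $\langle\psi_-,e^{n-1}\rangle\ne0$.*

*Proof.* The vector $\psi_+$ is a multiple of $2e^1-e^n$, so it lies in $P^2_-$. In reversed time, the adjoint equation has matrix $J(q^0)^\top\in M^n_2$. Thm. 1, Eq. (7) and the closedness of $P^2_-$ imply
$$
s^-(\psi(t))\le1\qquad\text{for all }t. \tag{17}
$$
As $t\to-\infty$, Eq. (6) gives $e^{-t}\psi(t)\to c\,e^n$, and $c\ne0$ because $c_s\ne0$. Replacing $\psi$ by $-\psi$ if needed, assume that $\psi_n>0$ on a half-line $(-\infty,t_0]$.

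Write the adjoint equation as
$$
\dot\psi_i=-a_i(t)\psi_i-b_{i+1}(t)\psi_{i+1}. \tag{18}
$$
Here $a_1(t)\equiv1$, $a_{n-1}(t)=-d+O(e^{-2|t|})$, and $b_2(t),\dots,b_n(t)>0$.

Suppose that $\langle\psi_-,e^{n-1}\rangle=\lim_{t\to-\infty}e^{-dt}\psi_{n-1}(t)$ is zero. Then $\psi_{n-1}(t)\exp\int_0^ta_{n-1}$ tends to zero at $-\infty$. By (18), it is strictly decreasing on the half-line. So $\psi_{n-1}<0<\psi_n$ there, and (17) forces $\psi_1,\dots,\psi_{n-2}\le0$.

Now $e^t\psi_1$ is nonpositive and nondecreasing on the half-line, and tends to zero at $-\infty$. Hence $\psi_1$ vanishes there. Using (18) repeatedly gives $\psi_2=\dots=\psi_{n-1}=0$, a contradiction. $\square$

For the second factor, we temporarily allow $d$ to approach $3$.

**Lemma 6.** *Let $\theta=0$. For each $d\in(1,3)$, the adjoint equation along $q^0$ has a solution $\varphi$ that annihilates $W$, tends to zero as $t\to-\infty$, and satisfies*
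$$
\varphi(t)=e^{dt}\big(\ell+O(e^{-2t})\big),\qquad t\to\infty.
$$
*The function $\mathcal I(d):=\int_{-\infty}^\infty\varphi_1u_0^3\,dt$ has only isolated zeros in $(1,3)$.*

*Proof.* We have $J(q^0(t))=A_0+u_0(t)^2B$ for a constant matrix $B$. Both $A_0$ and $B$ preserve $W$, so their transposes preserve $W^\perp$. On $W^\perp$, the operator $Z:=A_0^\top+dI$ is nilpotent. Also, $\ell\in W^\perp$ and $Z\ell=0$.

Set $\varphi=e^{dt}y$, where $y$ takes values in $W^\perp$ and solves
$$
y(t)=\ell+\int_t^\infty e^{Z(s-t)}u_0(s)^2B^\top y(s)\,ds.
$$
Since $\|e^{Zs}\|\le Ce^{|s|/2}$, successive approximation converges on $t\ge0$ and gives $y=\ell+O(e^{-2t})$. Differentiation shows that $\varphi$ solves the adjoint equation. Its continuation to $t\le0$ satisfies $y=O(e^{|t|/2})$, by Gronwall's inequality.

Use $y_2,\dots,y_{n-1}$ as coordinates on $W^\perp$. All coefficients are then rational in $d$, with no poles on $(1,\infty)$. The construction is therefore holomorphic in $d$, with locally uniform estimates, in a complex neighborhood of $(1,\infty)$. Thus $\mathcal I$ is analytic on $(1,3)$.

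Finally, $\ell_1=1$ and $u_0^3=16\sqrt2\,e^{-3t}(1+O(e^{-2t}))$ as $t\to\infty$. Hence
$$
\mathcal I(d)=\frac{16\sqrt2}{3-d}+O(1)\qquad\text{as }d\uparrow3,
$$
and $\mathcal I$ is not identically zero. $\square$

**Lemma 7.** *In the family of Lemma 4, $\langle\ell,\partial_\varepsilon q_+\rangle=-\mathcal I(d)$ at $\delta=\varepsilon=\eta=0$.*

*Proof.* For $\delta=\eta=0$ we have $A=A_0$ for every $\varepsilon$. The function $w:=\partial_\varepsilon q\in X^1$ satisfies
$$
\dot w=J(q^0)w-u_0^3e^1+g(t),
$$
where $g(t)\in W$ collects the derivatives of $G$. Hence $\frac d{dt}\langle\varphi,w\rangle=-\varphi_1u_0^3$.

The product $\langle\varphi,w\rangle$ tends to zero at $-\infty$. Differentiating the integral in (4) gives $w(t)=e^{A_0t}\partial_\varepsilon q_++O(e^{-2\beta t})$ as $t\to\infty$. Since $d<2\beta$, the product tends to $\langle\ell,\partial_\varepsilon q_+\rangle$ at $+\infty$. Integration completes the proof. $\square$

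### 6.3 Proof of Theorem 3

By Lemma 6, we can fix $d\in(1,1+\alpha)$ with $\mathcal I(d)\ne0$. We work in the family of Lemma 4. First take $\eta=0$ and $\delta=\sqrt\varepsilon$, and let $\varepsilon\downarrow0$.

*Step 1: the spectrum.* The product $b_1\cdots b_n$ is negative and tends to zero. Put $r:=\big(|b_1\cdots b_n|/(d^2-1)\big)^{1/(n-2)}$. Substituting $\lambda=-d+r\zeta$ in (14) and applying Rouché's theorem shows that the eigenvalues other than $\pm1$ are
$$
-d+r\big(\zeta+o(1)\big),\qquad\zeta^{n-2}=-1.
$$
They are simple, and their real parts lie in $(-1-\alpha,-1)$. Since $n\ge4$, the largest real part is attained only by the nonreal pair $\lambda,\bar\lambda$ with $\zeta=e^{\pm\mathrm i\pi/(n-2)}$.

*Step 2: the coefficient $c_\lambda$.* The eigenspaces in (15) are one-dimensional. We may therefore scale the eigenvectors so that $r_\lambda\to e^{n-1}$ and $l_\lambda\to\ell$. Lemma 5 and continuity give $\langle\psi_-,r_\lambda\rangle\ne0$ for small $\varepsilon$.

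Let $\Pi$ be the spectral projection for the whole group of eigenvalues near $-d$. The vector $\Pi q_+$ is smooth in $(\delta,\varepsilon)$. It vanishes whenever $\varepsilon=0$, because then $q_+\in W$. Lemma 7 now yields
$$
\langle l_\lambda,q_+\rangle=\langle l_\lambda,\Pi q_+\rangle=\varepsilon\big(-\mathcal I(d)+o(1)\big)\ne0.
$$
Thus $c_\lambda\ne0$, and the loop is oscillating. Also, $\dot q(0)\in P^2_+$ by continuity.

*Step 3: conclusions (a) and (b).* Fix such an $\varepsilon$, small enough also for Lemma 2. Take a sufficiently small $\eta\in(0,\varepsilon]$, and divide the vector field by $\lambda_u$. This rescaling does not change the vectors (3). The equalities required for an oscillating loop hold by Lemma 4, and all other properties obtained in Steps 1 and 2 are open conditions. Lemma 2 gives the pattern and (a). Proposition 1 gives (b).

*Step 4: conclusion (c).* Suppose that such a surface exists. By (b), it contains $\Gamma\cup\{0\}$. Since $c_u$ and $c_{-1}$ are nonzero, the loop leaves and approaches $0$ along the eigenvectors for $1$ and $-1$. These span the tangent plane at $0$, and $l_\lambda$ annihilates both. The $C^{1,\alpha}$ assumption therefore gives
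$$
\langle l_\lambda,q(t)\rangle=O\big(|q(t)|^{1+\alpha}\big)=O\big(e^{-(1+\alpha)t}\big),\qquad t\to\infty.
$$
But (6) gives $\langle l_\lambda,q(t)\rangle=e^{\lambda t}\langle l_\lambda,q_+\rangle+O(e^{-2t})$, with a nonzero coefficient and $\operatorname{Re}\lambda>-1-\alpha$. This is a contradiction. $\square$

## 7 Conclusion

The invariant cones of a strongly 2-cooperative system make the directions transverse to the loop decay faster than the planar ones, but they do not prevent those directions from rotating. When the planar terms in the bifurcation equation cancel, this rotation determines the closed orbits. For $n\ge4$, the Poincaré–Bendixson property therefore cannot be supplemented by a finiteness theorem, even for attracting orbits of cubic one-way feedback loops.

Our examples satisfy three equalities, so they are not generic. Any finite collection of their attracting orbits does persist under small $C^1$ perturbations. The family (11) is explicit, but the proof establishes the existence of suitable parameters without giving numerical values.

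The mechanism needs two real and two nonreal eigenvalues, so it does not apply to $n=3$. We have also not determined whether degree two suffices. Another question is whether the same behavior occurs with the Hill-type kinetics used in models of gene regulation.

## Appendix

*Proof of Lemma 1.* Since $f$ is polynomial and $q$ is bounded, $q$ and $\psi$ extend holomorphically to a strip $|\operatorname{Im}t|\le\sigma$ for some $\sigma>0$. For real $t$ and $|s|\le\sigma$,
$$
q(t+\mathrm is)=e^{\mathrm isA}q(t)+O(e^{-2|t|}),
$$
and similarly for $\psi$. So (6) holds in the strip. We allow complex $T$ in this strip, put $S:=\operatorname{Re}T$, and solve (8) on the straight segment $[0,T]$. Let $y(t):=q(t)+q(t-T)$.

*The linear problem.* Define
$$
\mathcal L_T(w,\xi):=\big(\dot w-J(y)w,\ \ w(T)-w(0)-\xi z,\ \ \langle\dot q(0),w(0)\rangle\big).
$$
We claim that $\|w\|_\infty+|\xi|\le C\|\mathcal L_T(w,\xi)\|_\infty$ for all large $S$.

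Otherwise, there is a sequence with $S\to\infty$, $\|w\|_\infty+|\xi|=1$ and $\mathcal L_T(w,\xi)\to0$. Parametrize the segments by arc length, and note that their directions tend to $1$. By Arzelà–Ascoli, along a subsequence $w$ converges near the two endpoints to bounded variational solutions $w^+$ on $t\ge0$ and $w^-$ on $t\le0$. These satisfy $w^-(0)-w^+(0)=\xi_\infty z$, where $\xi_\infty$ is the limit of $\xi$.

The products $\langle\psi,w^\pm\rangle$ are constant and tend to zero at infinity, so $\xi_\infty=0$. Thus $w^\pm$ form one bounded solution, which is a multiple of $\dot q$. The last boundary condition makes it zero.

The maximum of $|w|$, which tends to one, is therefore attained at points whose distance from both endpoints tends to infinity. Centering there gives, in the limit, a nonzero solution of $\dot w=Aw$ bounded on $\mathbb R$. This contradicts hyperbolicity and proves the claim.

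Once the differential equation is solved, inverting $\mathcal L_T$ amounts to $n+1$ linear equations in $n+1$ unknowns. Hence $\mathcal L_T$ is invertible, with a uniformly bounded inverse.

*The nonlinear problem.* With $x=y+w$, problem (8) becomes
$$
\mathcal L_T(w,\xi)=\big(r+N(w),\ \ q(-T)-q(T),\ \ -\langle\dot q(0),q(-T)\rangle\big),
$$
where $N(w):=f(y+w)-f(y)-J(y)w=O(|w|^2)$ and
$$
r(t):=f(y(t))-f(q(t))-f(q(t-T))=O\big(|q(t)||q(t-T)|\big)=O(e^{-S}).
$$
The contraction principle gives a unique small solution, with $\|w\|_\infty+|\xi|=O(e^{-S})$. It is real for real $T$. The linearization at this solution differs from $\mathcal L_T$ by $O(e^{-S})$, so it is invertible. After rescaling the segment to $[0,1]$, the implicit function theorem shows that the solution is holomorphic in $T$.

*The expansion.* Put $\Psi(t):=\psi(t)+\psi(t-T)$. Then $\dot\Psi+J(y)^\top\Psi=O(e^{-S})$, and both $\Psi(0)$ and $\Psi(T)$ equal $\psi(0)+O(e^{-S})$. Integrating $\frac d{dt}\langle\Psi,w\rangle$ and using the boundary condition gives
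$$
\xi=\langle\psi(0),q(T)-q(-T)\rangle+\int_0^T\langle\Psi,r\rangle\,dt+O(Se^{-2S}). \tag{19}
$$
On bounded sets, Taylor's formula gives
$$
f(a+b)-f(a)-f(b)=(J(a)-A)b+O(|a||b|^2).
$$
Apply this with $(a,b)=(q(t),q(t-T))$, and then with the roles reversed. By (2) and (6),
$$
\begin{aligned}
\langle\psi(t),r(t)\rangle&=-\tfrac d{dt}\langle\psi(t),e^{A(t-T)}q_-\rangle+O(e^{-2S}),\\
\langle\psi(t-T),r(t)\rangle&=-\tfrac d{dt}\langle\psi(t-T),e^{At}q_+\rangle+O(e^{-2S}).
\end{aligned}
$$
Integrating and using (6) again yields
$$
\int_0^T\langle\Psi,r\rangle\,dt=\langle\psi(0),q(-T)-q(T)\rangle-c_ue^{-T}+\langle\psi_-,e^{AT}q_+\rangle+O(Se^{-2S}).
$$
Substitution in (19) proves (9) throughout the strip. Cauchy's estimate gives the bound on the derivative of the remainder for real $T$. $\square$
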